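\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prog}{prog}

\title{Generalized Momentum Is Minimax Optimal for the Average Gradient Norm, from Convex to Nonconvex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic methods for smooth nonconvex problems are usually judged by the average squared gradient norm of their iterates. Under this criterion, the known guarantees for momentum have the same order as those for stochastic gradient descent (SGD). We determine the optimal complexity for this criterion on functions with curvature between $-\rho$ and $L$, for every $0\le\rho\le L$, over all randomized algorithms and up to universal constants. With initial gap $\Delta$ and noise variance $\sigma^2$, bringing the average below $\eps^2$ takes
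\[
\Theta\Big(\frac{L\Delta}{\eps^2}+\frac{\sqrt{L\Delta}\,\sigma^2}{\eps^3}+\frac{\sqrt{L\rho}\,\Delta\sigma^2}{\eps^4}\Big)
\]
iterations. We also find the exact dependence on a bound for the initial gradient, which reveals a low-noise regime governed by $L^{2/3}\rho^{1/3}$. The optimum is always attained by the generalized momentum method of Wang and Yurtsever, with one buffer and one sample per step. In contrast, SGD with any step size schedule needs $\Omega(L\Delta\sigma^2/\eps^4)$ iterations even on convex quadratics, and so do Polyak's and Nesterov's methods with constant parameters.
\end{abstract}

\section{Introduction}
This paper concerns the problem
\begin{equation}\label{eq:prob}
\min_{x\in\R^d} f(x),
\end{equation}
where $f$ is $L$-smooth, $f(x_1)-\inf f\le\Delta$, and each iteration observes an unbiased estimate of $\nabla f(x_k)$ with variance at most $\sigma^2$. The customary performance measure is
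\begin{equation}\label{eq:avg}
\cA_t:=\frac1t\sum_{k=1}^t\E\|\nabla f(x_k)\|^2 .
\end{equation}
It describes a typical iterate, and $t\cA_t$ is the basic case of the local regret of \cite{hazan}. SGD achieves $\cA_t\le\eps^2$ after
\begin{equation}\label{eq:sgd}
O\big(L\Delta\eps^{-2}+L\Delta\sigma^2\eps^{-4}\big)
\end{equation}
iterations \cite{gl13}.

In practice SGD is combined with the momentum of Polyak \cite{polyak} or Nesterov \cite{nesterov}, or with a variant such as quasi-hyperbolic momentum \cite{ma}. The analyses of these methods reproduce the order \eqref{eq:sgd} \cite{gl16,liu,yan}. Wang and Yurtsever \cite{wy} placed them in one family, generalized SGD with momentum (G-SGDM), which has separate step sizes for the current gradient and for the buffer. They sought a theory of the interaction between momentum and noise that covers convex and nonconvex problems together. Their nonconvex bound is again of order \eqref{eq:sgd}.

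If the negative curvature can be as large as $L$, no algorithm improves on \eqref{eq:sgd} \cite{arjevani}. Any gain must therefore come from a smaller bound $\rho$ on the negative curvature. Such a bound is known to help when only one returned point is evaluated. Methods built on regularized subproblems find an $\eps$-stationary point with $\widetilde O(\sqrt{L\rho}\,\Delta\eps^{-2})$ exact gradients \cite{carmon18}. Their leading stochastic term is $\rho\Delta\sigma^2\eps^{-4}$ \cite{allenzhu}, or $\widetilde O(\sigma^2\eps^{-2})$ for convex $f$ \cite{allenzhu,foster}. These results do not control \eqref{eq:avg}, and our lower bound shows that they cannot be extended to it.

For momentum itself, Mai and Johansson \cite{mai} obtain the rate of SGD on weakly convex functions, measured through the Moreau envelope. On quadratics, the classical schemes can fail to beat SGD \cite{kidambi}, while an additional parameter can help \cite{gitman,jain}. The closest positive result is due to Ghadimi and Lan \cite{gl16}. For convex $f$ with a minimizer within distance $R$, their accelerated method controls a weighted version of \eqref{eq:avg} with stochastic term $(LR)^{2/3}\sigma^2\eps^{-8/3}$. That result does not apply when $\rho>0$ or when only $\Delta$ is bounded.

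We determine how small \eqref{eq:avg} can be made for every $\rho$, and show that G-SGDM achieves the optimum. Let $G$ bound $\|\nabla f(x_1)\|$, and define
\begin{equation}\label{eq:T}
\cT(\eps):=\frac{L\Delta}{\eps^2}\big(X^{2/3}+X\big),\qquad
X:=\frac{G}{\sqrt{L\Delta}}+\Big(1+\frac{\sigma^2}{\eps^2}\Big)\sqrt{\frac\rho L+\frac{\eps^2}{L\Delta}} .
\end{equation}
The results are the following.
\begin{itemize}
\item[1).] With constant parameters, G-SGDM satisfies \eqref{eq:sgd} with $L$ replaced by $L^{2/3}(\rho+G^2/\Delta)^{1/3}$ in both terms (Theorem~\ref{thm:const}).
\item[2).] With a warm-up, a constant phase and a decay, G-SGDM achieves $\cA_t\le\eps^2$ in $O(\cT(\eps))$ iterations (Theorem~\ref{thm:vary}). The value $G^2=2L\Delta$ imposes no restriction and gives the formula in the abstract. The stochastic term of \eqref{eq:sgd} thus improves by the factor $\sqrt{L/\rho}$ as $\eps\to0$. For convex $f$, the rate improves from $t^{-1/2}$ to $t^{-2/3}$.
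\item[3).] Every randomized algorithm needs $\Omega(\cT(\eps))$ iterations (Theorem~\ref{thm:lower}). The term $X^{2/3}$ comes from a new kind of chain, in which one query can uncover many coordinates but pays for them through its gradient norm.
\item[4).] The classical members of the family cannot improve the stochastic term of \eqref{eq:sgd} (Theorem~\ref{thm:classical}). The gap between them and G-SGDM is therefore polynomial.
\end{itemize}
We know of no earlier bound on \eqref{eq:avg} of smaller order than \eqref{eq:sgd} for this class of problems.

Section~\ref{sec:pre} fixes notation, and Section~\ref{sec:method} describes the method and its basic inequality. Section~\ref{sec:upper} proves the upper bounds and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:conc} discusses their scope.

\section{Preliminary}\label{sec:pre}
Norms are Euclidean, $a_+:=\max\{a,0\}$, and $f^*:=\inf f$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only. We write $\E_k$ for expectation conditioned on the random seed of the algorithm and on the first $k-1$ samples. For $z\in\R^N$, $\prog(z)$ is the largest index of a nonzero coordinate, with $\prog(0)=0$.

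\begin{definition}
A differentiable function $f$ is $L$-smooth if $\nabla f$ is $L$-Lipschitz. It is $\rho$-weakly convex if $f+\frac\rho2\|\cdot\|^2$ is convex.
\end{definition}
A function with both properties satisfies
\begin{equation}\label{eq:curv}
-\frac\rho2\|y-x\|^2\le f(y)-f(x)-\ip{\nabla f(x)}{y-x}\le\frac L2\|y-x\|^2 .
\end{equation}
The value $\rho=0$ gives the smooth convex functions, and $\rho=L$ gives all $L$-smooth functions. A nonnegative $L$-smooth function $h$ satisfies $\|\nabla h\|^2\le2Lh$.

\section{Generalized SGDM Method}\label{sec:method}
Starting from $x_1$ and $m_0=0$, the method of \cite{wy} is
\begin{equation}\label{alg}\tag{G-SGDM}
m_k=\beta_km_{k-1}+(1-\beta_k)g_k,\qquad x_{k+1}=x_k-\gamma_kg_k-\eta_km_k .
\end{equation}
With constant parameters, $\gamma=0$ is Polyak's method and $\gamma=(1-\beta)(\gamma+\eta)$ is Nesterov's.

Fix $L,\Delta,\sigma>0$, $\rho\in[0,L]$ and $0<G\le\sqrt{2L\Delta}$.

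\begin{assumption}\label{ass}
The function $f$ is $L$-smooth and $\rho$-weakly convex, with $f(x_1)-f^*\le\Delta$ and $\|\nabla f(x_1)\|\le G$. The estimates are $g_k=g(x_k,\xi_k)$ with i.i.d.\ $\xi_k$, where $\E g(x,\xi)=\nabla f(x)$ and $\E\|g(x,\xi)-\nabla f(x)\|^2\le\sigma^2$ for all $x$.
\end{assumption}

An \emph{algorithm} knows these constants, the dimension and $x_1$. It chooses $x_{k+1}$ as a measurable function of $g_1,\dots,g_k$ and an independent random seed. Let $T^*(\eps)$ be the least $t$ for which some algorithm achieves $\cA_t\le\eps^2$ on every problem satisfying Assumption~\ref{ass}, in every dimension.

We specify the parameters of \eqref{alg} through $\gamma_k$ and a ratio $K_k\ge1$:
\begin{equation}\label{eq:param}
\eta_{k-1}=2K_k\gamma_k,\qquad \beta_k=1-2b_k,\qquad b_k:=\frac{L\gamma_k}{K_k},\qquad r_k:=\frac{K_k^2}{L}.
\end{equation}
Then $b_kr_k=K_k\gamma_k$ and $b_k^2r_k=L\gamma_k^2$. For constant parameters, a new sample enters the update through the buffer with weight $(1-\beta)\eta=4L\gamma^2$. In Nesterov's method this weight is $\beta\gamma$, which is much larger when $L\gamma$ is small. The same quadratic scaling appears in the convex schedule of \cite[Corollary~1]{wy}.

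As in \cite{wy}, set $y_1=x_1$ and $y_{k+1}=x_k-\gamma_kg_k$, so that $x_k=y_k-2b_kr_km_{k-1}$. For the analysis, we average the lower models given by \eqref{eq:curv}:
\[
\ell_k(z):=f(x_k)+\ip{\nabla f(x_k)}{z-x_k}-\frac\rho2\|z-x_k\|^2,\qquad
\psi_1:=\ell_1,\qquad\psi_{k+1}:=(1-b_k)\psi_k+b_k\ell_k .
\]
Each $\psi_k$ is a quadratic with Hessian $-\rho I$, and $f-\psi_k$ is nonnegative, convex and $2L$-smooth. With $q_k:=\nabla\psi_k(y_k)$, define
\[
B_k:=f(y_k)-\psi_k(y_k),\qquad D_k:=\|m_{k-1}-q_k\|^2,\qquad Q_k:=D_k+\|q_k\|^2,\qquad M_k:=\|m_{k-1}\|^2 .
\]
Averaged lower models come from Nesterov's estimate sequences \cite{nesterov}, and potentials for gradient norms were studied in \cite{dw}. Here the model forgets at half the rate of the buffer. This choice makes the leading cross terms cancel in the next lemma.

\begin{lemma}\label{lem:step}
Let Assumption~\ref{ass} and \eqref{eq:param} hold. Suppose that $0<\gamma_k\le1/(200L)$, $K_k\ge1$ and $\rho r_k\le1$, and put $c_k:=b_k(21/K_k+4\rho r_k)$. Then
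\begin{align}
\E_k[B_{k+1}+r_kQ_{k+1}]&\le(1-b_k)B_k+(1+c_k)r_kQ_k-4b_kr_kD_k-\frac{\gamma_k}2\|\nabla f(x_k)\|^2+26L\gamma_k^2\sigma^2,\label{eq:a}\\
\E_k\Big[f(y_{k+1})+\frac{r_k}2M_{k+1}\Big]&\le f(y_k)+\frac{r_k}2M_k-b_kr_kM_k+3L\gamma_k^2\sigma^2.\label{eq:b}
\end{align}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
We drop the index $k$ and write $m=m_{k-1}$ and $v=\nabla f(x_k)$. We repeatedly use
\[
b\le\tfrac1{200},\quad \gamma\le br,\quad \rho\gamma\le b,\quad L\gamma^2=b^2r\le\tfrac\gamma{200},\quad \|q\|^2\le Q,\quad \|m\|^2\le2Q,\quad\|2q-m\|^2\le2Q .
\]

\emph{The gap $B$.} Let $\tilde q:=\nabla\psi_k(x_k)=q+2\rho br\,m$, so that $\|\tilde q\|^2\le2Q$. Convexity of $f-\psi_k$ gives
\[
(f-\psi_k)(x_k)\le B-2br\ip{v-\tilde q}{m}.
\]
At $x_k$, the value and gradient of $f-\psi_{k+1}$ are $1-b$ times those of $f-\psi_k$. Since $f-\psi_{k+1}$ is $2L$-smooth,
\[
\E_kB_{k+1}\le(1-b)B-(1-b)\ip{v-\tilde q}{2br\,m+\gamma v}+b^2r(\|v\|^2+\sigma^2).
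\]
The two parts of the inner product satisfy
\begin{align*}
-2(1-b)br\ip{v-\tilde q}{m}&\le-2br\ip{v-q}{m}+2b^2r\ip{v-q}{m}+4b^2r\|m\|^2\\
&\le-2br\ip{v-q}{m}+b^2r(\|v\|^2+13Q),\\
-(1-b)\gamma\ip{v-\tilde q}{v}&\le-\gamma\|v\|^2+b^2r\|v\|^2+\tfrac\gamma8\|v\|^2+2\gamma\|\tilde q\|^2 .
\end{align*}
Therefore
\begin{equation}\label{eq:B}
\E_kB_{k+1}\le(1-b)B-2br\ip{v-q}{m}-\tfrac78\gamma\|v\|^2+4\gamma Q+b^2r(3\|v\|^2+13Q+\sigma^2).
\end{equation}

\emph{The quadratic form $Q$.} We have $q_{k+1}=(1-b)\tilde q+bv+\rho\gamma g$. The increments of $m$ and $q$ are thus
\[
\delta_m=2b(g-m),\qquad \delta_q=b(v-q)+2(1-b)\rho br\,m+\rho\gamma g,
\]
and
\[
Q_{k+1}=Q+2\ip{m-q}{\delta_m}+2\ip{2q-m}{\delta_q}+\|\delta_m-\delta_q\|^2+\|\delta_q\|^2 .
\]
The linear terms without $\rho$ have expectation
\[
4b\ip{m-q}{v-m}+2b\ip{2q-m}{v-q}=2b\ip{v-q}{m}-4bD .
\]
Because $\ip{2q-m}{m}=\|q\|^2-D\le Q$ and $\rho\le1/r$, the linear terms with $\rho$ have expectation at most
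\[
4\rho brQ+\frac\gamma r\Big(\frac18\|v\|^2+16Q\Big).
\]
For the quadratic terms we use $\|\delta_m\|^2\le8b^2(\|g\|^2+2Q)$ and $\|\delta_q\|\le b(\|v\|+\|g\|+4\sqrt Q)$. Their expectation is at most
\[
\E_k\big[2\|\delta_m\|^2+3\|\delta_q\|^2\big]\le b^2(34\|v\|^2+176Q+25\sigma^2).
\]
Multiply the resulting bound on $\E_kQ_{k+1}$ by $r$ and add \eqref{eq:B}. The terms $\ip{v-q}{m}$ cancel, leaving
\begin{multline*}
\E_k[B_{k+1}+rQ_{k+1}]\le(1-b)B+rQ-4brD-\tfrac34\gamma\|v\|^2\\
+(20\gamma+4\rho br^2)Q+b^2r(37\|v\|^2+189Q+26\sigma^2).
\end{multline*}
Since $b^2r\le\gamma/200$ and $c_kr=21\gamma+4\rho br^2$, this proves \eqref{eq:a}.

\emph{The energy.} From \eqref{eq:curv} and the update of $m$,
\begin{align*}
f(x_k)&\le f(y_k)-2br\ip vm+2b^2rM,\\
\E_kf(y_{k+1})&\le f(x_k)-\gamma\|v\|^2+\tfrac12b^2r(\|v\|^2+\sigma^2),\\
\tfrac r2\E_kM_{k+1}&\le\tfrac r2M+2br\ip vm-2brM+2b^2r(2\|v\|^2+2M+\sigma^2).
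\end{align*}
Their sum gives \eqref{eq:b}, because $6b\le1$ and $\frac92b^2r\le\gamma$.
\end{proof}

\section{Convergence for Convex and Nonconvex Problems}\label{sec:upper}

\subsection{Convergence Results with Constant Parameters}
Given an initial ratio $K_0$, put $r_0=K_0^2/L$ and define the nonnegative Lyapunov functions
\[
V_k:=B_k+r_{k-1}Q_k,\qquad H_k:=f(y_k)-f^*+\frac{r_{k-1}}2M_k .
\]
The energy $H_k$ starts at up to $\Delta$, and an analysis based on it alone gives the rate of SGD. The gain comes from the fact that only a small multiple $\theta$ of $H_k$ is needed to offset the growth of $V_k$. The next lemma also permits a slow increase of $K_k$, which we use later.

\begin{lemma}\label{lem:sum}
Let Assumption~\ref{ass} and \eqref{eq:param} hold with $\gamma_k\equiv\gamma\in(0,1/(200L)]$. Let $0<\theta\le1/50$, and suppose that $G^2\le\theta^3L\Delta$ and
\[
K_0=1/\theta,\qquad 0\le K_k-K_{k-1}\le\theta L\gamma/2,\qquad\rho r_k\le\theta\qquad(k\ge1).
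\]
Then for every $t\ge1$,
\begin{equation}\label{eq:sum}
\sum_{k=1}^t\E\|\nabla f(x_k)\|^2\le\frac{212\,\theta\Delta}\gamma+66L\gamma\sigma^2t,\qquad
\sum_{k=1}^tb_k\E V_k\le14\Delta+88L\gamma^2\sigma^2t .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:sum}]
The hypotheses give $c_k\le25\theta b_k$ and $0\le r_k-r_{k-1}\le\theta K_k\gamma=\theta b_kr_k$. Lemma~\ref{lem:step} then yields
\begin{align*}
\E_kV_{k+1}&\le V_k-b_kB_k+b_kr_k(26\theta Q_k-4D_k)-\tfrac\gamma2\|\nabla f(x_k)\|^2+26L\gamma^2\sigma^2,\\
\E_kH_{k+1}&\le H_k-\tfrac12b_kr_kM_k+3L\gamma^2\sigma^2 .
\end{align*}
Since $Q_k\le3D_k+2M_k$, we have $26\theta Q_k\le4D_k+52\theta M_k$ and $(26\theta+\frac12)Q_k\le4D_k+3M_k$. Hence
\begin{align*}
\E_k[V_{k+1}+104\theta H_{k+1}]&\le V_k+104\theta H_k-\tfrac\gamma2\|\nabla f(x_k)\|^2+33L\gamma^2\sigma^2,\\
\E_k[V_{k+1}+6H_{k+1}]&\le V_k+6H_k-\tfrac12b_kV_k+44L\gamma^2\sigma^2 .
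\end{align*}
Initially $B_1=0$ and $Q_1\le2G^2$, so $V_1\le2G^2/(L\theta^2)\le2\theta\Delta$. Also $H_1\le\Delta$. Taking expectations and summing proves both claims.
\end{proof}

\begin{theorem}\label{thm:const}
Let Assumption~\ref{ass} hold, and let $K\ge50$ satisfy $K^3(\rho+G^2/\Delta)\le L$. Run \eqref{alg} with the constant parameters $\gamma\in(0,1/(200L)]$, $\eta=2K\gamma$ and $\beta=1-2L\gamma/K$. Then for every $t\ge1$,
\[
\cA_t\le\frac{424\,\Delta}{\eta t}+\frac{33\,L\eta\,\sigma^2}{K}.
\]
\end{theorem}
\begin{proof}[Proof of Theorem~\ref{thm:const}]
Apply Lemma~\ref{lem:sum} with $\theta=1/K$ and $K_k\equiv K$.
\end{proof}

An admissible $K$ exists whenever
\begin{equation}\label{eq:norm}
\rho+G^2/\Delta\le L/50^3 .
\end{equation}
This can always be arranged by replacing $L$ with the valid smoothness bound $3\cdot50^3L$. The replacement changes $\cT(\eps)$ by a universal factor.

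\begin{remark}
The bound in \cite[Theorem~4]{wy} has order $\Delta/((\gamma+\eta)t)+L(\gamma+\eta)\sigma^2$. Theorem~\ref{thm:const} keeps the first term and divides the second by $K$. With the largest admissible $K$ and $L\gamma\asymp\min\{1,\eps^2/\sigma^2\}$, it gives \eqref{eq:sgd} with $L^{2/3}(\rho+G^2/\Delta)^{1/3}$ in place of $L$. For $\sigma\le\eps\le G$ this count is
\[
\frac{L^{2/3}\rho^{1/3}\Delta+(L\Delta G)^{2/3}}{\eps^2}\asymp\cT(\eps).
\]
By Theorem~\ref{thm:lower}, constant parameters are thus already optimal at low noise.
\end{remark}

\subsection{Optimal Convergence Results with Time-varying Parameters}
Assume \eqref{eq:norm} and let $0<\eps\le G$. With $X$ as in \eqref{eq:T}, set
\[
\lambda:=\rho+\frac{\eps^2}\Delta,\quad \theta:=\min\Big\{\frac1{50},X^{2/3}\Big\},\quad K:=\sqrt{\frac{L\theta}\lambda},\quad
\gamma:=\frac1L\min\Big\{\frac1{200},\frac{K\eps^2}{\sigma^2}\Big\},\quad n:=\Big\lceil\frac{2\Delta}{K\gamma\eps^2}\Big\rceil .
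\]
Write $b=L\gamma/K$ and $r=K^2/L$. Draw $\tau$ uniformly from $\{n+1,\dots,2n\}$ before the run. Let $s_k:=1+b(k-\tau+1)/2$, and let $\tau'$ be the first $k\ge\tau$ with $K/s_k<50$. We use \eqref{eq:param} with
\begin{equation}\label{eq:sched}
(K_k,\gamma_k)=\begin{cases}\big(\min\{K,\ 1/\theta+\theta L\gamma k/2\},\ \gamma\big),&0\le k<\tau,\\[2pt]
\big(K/s_k,\ \gamma/s_k^2\big),&\tau\le k<\tau'.\end{cases}
\end{equation}
For $k\ge\tau'$ we set $\gamma_k=\eta_{k-1}=0$, with any $\beta_k$. In words, the step size on the buffer grows linearly, stays constant, and then decays to zero.

\begin{theorem}\label{thm:vary}
Let Assumption~\ref{ass} and \eqref{eq:norm} hold, and let $0<\eps\le G$. Under the schedule \eqref{eq:sched}, the iterates of \eqref{alg} satisfy
\[
\cA_t\lesssim\eps^2\Big(1+\frac{\cT(\eps)}t\Big)\qquad\text{for every }t\ge1 .
\]
Consequently $T^*(\eps)\lesssim\cT(\eps)$, with or without \eqref{eq:norm}, and this bound is achieved by \eqref{alg}.
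\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:vary}]
By \eqref{eq:T} and \eqref{eq:norm}, $\theta^3L\ge\rho+G^2/\Delta\ge\lambda$. Together with $r=\theta/\lambda$, this gives
\[
K\ge1/\theta,\qquad G^2\le\theta^3L\Delta,\qquad\rho r\le\theta,\qquad r\eps^2\le\theta\Delta .
\]
Moreover $b\sigma^2\le\eps^2$, and
\[
1\le\frac{2K}{\theta L\gamma}=\frac2{\lambda K\gamma}\le\frac{2\Delta}{K\gamma\eps^2}.
\]
Hence the warm-up is complete by step $n$, and $n\le4\Delta/(K\gamma\eps^2)$.

\emph{Before the decay.} Consider the run that uses the same samples but follows the first line of \eqref{eq:sched} forever. It is independent of $\tau$ and satisfies the hypotheses of Lemma~\ref{lem:sum}. It has the same $x_1,\dots,x_{\tau-1}$ and the same $V_\tau$ as the actual run. The first bound in \eqref{eq:sum}, with $t=2n$, gives
\begin{equation}\label{eq:ph1}
\E\sum_{k<\tau}\|\nabla f(x_k)\|^2\lesssim\frac{\theta\Delta}\gamma+\frac{L\Delta\sigma^2}{K\eps^2}.
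\end{equation}
Put $U_k:=V_k/r_{k-1}$. We have $2nL\gamma^2\sigma^2\le8\Delta b\sigma^2/\eps^2\le8\Delta$ and $brn=K\gamma n\ge2\Delta/\eps^2$. The second bound in \eqref{eq:sum} therefore gives
\begin{equation}\label{eq:Utau}
\E U_\tau\le\frac{718\,\Delta}{brn}\le359\,\eps^2 .
\end{equation}

\emph{During the decay.} Let $\tau\le k<\tau'$. Then $b_k=b/s_k$ and $\gamma_k/r_k=\gamma/r$. Also $r_k/r_{k-1}=(1-b_k/2)^2\ge1-b_k$. Dividing \eqref{eq:a} by $r_k$ yields
\begin{equation}\label{eq:decay}
\E_kU_{k+1}\le(1+c_k)U_k-\frac\gamma{2r}\|\nabla f(x_k)\|^2+26b_k^2\sigma^2 .
\end{equation}
This phase has at most $2K/(50b)$ steps, and $\sum_{k\ge\tau}s_k^{-2}\le2/b$. Summing over the phase,
\[
\sum_kc_k\le21\,\frac bK\cdot\frac{2K}{50b}+8\theta\le1,\qquad\sum_kb_k^2\sigma^2\le2b\sigma^2\le2\eps^2 .
\]
Iterating \eqref{eq:decay} shows that $\E[U_k\mid\tau]\le3(\E[U_\tau\mid\tau]+52\eps^2)$ for $\tau\le k\le\tau'$. Insert this into the sum of \eqref{eq:decay}, average over $\tau$, and use \eqref{eq:Utau}. We obtain
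\begin{equation}\label{eq:ph2}
\E U_{\tau'}\lesssim\eps^2,\qquad\E\sum_{\tau\le k<\tau'}\|\nabla f(x_k)\|^2\lesssim\frac{r\eps^2}\gamma\le\frac{\theta\Delta}\gamma .
\end{equation}

\emph{After the decay.} For $k\ge\tau'$ we have $x_k=y_{\tau'}$. The function $f-\psi_{\tau'}$ is nonnegative and $2L$-smooth, so $\|\nabla f(y_{\tau'})-q_{\tau'}\|^2\le4LB_{\tau'}$. Since $50\le K_{\tau'-1}\le100$,
\[
\|\nabla f(y_{\tau'})\|^2\le8LB_{\tau'}+2Q_{\tau'}\le8K_{\tau'-1}^2U_{\tau'}\lesssim U_{\tau'} .
\]

Adding the three phases gives
\[
t\cA_t\lesssim\frac{\theta\Delta}\gamma+\frac{L\Delta\sigma^2}{K\eps^2}+t\eps^2\lesssim L\Delta\Big(\theta+\frac{\sigma^2}{K\eps^2}\Big)+t\eps^2 .
\]
Here $\theta\le X^{2/3}$ and $\sigma^2/(K\eps^2)\le X/\sqrt\theta\lesssim X^{2/3}+X$, which proves the first claim. For the second, enlarge $L$ if necessary and run the schedule with a small universal multiple of $\eps$.
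\end{proof}

\section{Lower Bounds}\label{sec:lower}

\subsection{A Matching Bound for All Algorithms}
In the zero-chains of Carmon et al.\ \cite{carmon20}, one gradient reveals one new coordinate. We allow a gradient to reveal more, provided that its squared norm is proportionally large. The next lemma turns such a function into a lower bound. Random embeddings and rarely revealed gradients are used as in \cite{arjevani,carmon20}. Here the probability of revealing a gradient depends on its norm.

\begin{lemma}\label{lem:price}
Let $F:\R^N\to\R$ satisfy the conditions on $f$ in Assumption~\ref{ass}, with $x_1=0$. Suppose that, for some $\delta\ge3\eps$,
\begin{equation}\label{eq:chain}
\|\nabla F(z)\|\ge\delta\ \text{ whenever }z_N=0,\qquad
\prog(\nabla F(z))\le\prog(z)+1+\frac{\|\nabla F(z)\|^2}{\delta^2+\sigma^2}\ \text{ for all }z .
\end{equation}
Then $T^*(\eps)\ge N(\delta^2+\sigma^2)/(96\eps^2)$.
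\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:price}]
Suppose that an algorithm always achieves $\cA_t\le\eps^2$, where $t\eps^2<N(\delta^2+\sigma^2)/96$. Choose $\kappa>0$ with $N\kappa^2\le\frac12$ and $16N\kappa^2t\eps^2\le\sigma^2/8$. Then choose $d\ge N+8Nt/\kappa^2$.

\emph{The problem.} Let $W=(e_1,\dots,e_N)$ be a uniformly random $d\times N$ matrix with orthonormal columns. Let $\Pi_i$ be the projection onto the orthogonal complement of $e_1,\dots,e_i$. Define
\[
f(x):=F(z)+\tfrac L2\|\Pi_Nx\|^2,\qquad z:=W^\top x .
\]
This function satisfies Assumption~\ref{ass}, and $\|\nabla f(x)\|^2=\|\nabla F(z)\|^2+L^2\|\Pi_Nx\|^2$.

Let $i(x)$ be the largest $j$ with $|\ip{e_j}x|>\kappa\|\Pi_{j-1}x\|$, or $0$ if there is none. Obtain $\bar z$ from $z$ by setting all coordinates after $i(x)$ to zero. Then
\[
\|z-\bar z\|^2\le N\kappa^2\|\Pi_{i(x)}x\|^2=N\kappa^2\big(\|z-\bar z\|^2+\|\Pi_Nx\|^2\big),
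\]
so $L^2\|z-\bar z\|^2\le2N\kappa^2\|\nabla f(x)\|^2$. Decompose the gradient as
\[
\nabla f(x)=L\Pi_{i(x)}x+\zeta+\zeta',\qquad\zeta:=W\nabla F(\bar z),\qquad\zeta':=W\big(\nabla F(z)-\nabla F(\bar z)-L(z-\bar z)\big).
\]
Smoothness of $F$ gives
\begin{equation}\label{eq:zeta}
\|\zeta\|\le2\|\nabla f(x)\|,\qquad\|\zeta'\|^2\le8N\kappa^2\|\nabla f(x)\|^2 .
\end{equation}

For a vector $v$, let $p(v):=\|v\|^2/(\|v\|^2+\sigma^2/2)$. Let $S(v)=v/p(v)$ if a fresh uniform variable on $[0,1]$ is below $p(v)$, and $S(v)=0$ otherwise. In the first case we say that $v$ is \emph{revealed}. The vector $S(v)$ has mean $v$ and variance at most $\sigma^2/2$. The oracle returns $L\Pi_{i(x)}x+S(\zeta)+S(\zeta')$, using two independent uniform variables. It satisfies Assumption~\ref{ass} for each $W$. Hence $\sum_{k\le t}\E\|\nabla f(x_k)\|^2\le t\eps^2$, also when the expectation includes $W$.

\emph{Three unlikely events.} Let $\pi_k$ be the largest value of $\prog(\nabla F(\bar z_l))$ among the steps $l<k$ at which $\zeta_l$ was revealed, or $0$ if there are none. Call a step $k\le t$ a \emph{leak} if $\zeta_k'$ is revealed, and a \emph{guess} if $i(x_k)>\pi_k$.

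First, by \eqref{eq:zeta}, a leak occurs with probability at most $16N\kappa^2t\eps^2/\sigma^2\le\frac18$.

Second, fix $j\le N$ and $k\le t$. Simulate the run from the same seed and uniform variables, using only $e_1,\dots,e_{j-1}$. To do so, restrict the definition of $i(x)$ to indices below $j$, omit $S(\zeta')$, and drop the components of $S(\zeta)$ along $e_j,\dots,e_N$. The probability $p(\zeta)$ is available because $\|\zeta\|=\|\nabla F(\bar z)\|$. If $\pi_k<j$ and there is no leak or guess before step $k$, then by induction the simulated query $\tilde x_k$ equals $x_k$.

Given the inputs of the simulation, $e_j$ is uniform on the unit sphere of a space of dimension $d-j+1$. By Markov's inequality, $|\ip{e_j}{\tilde x_k}|>\kappa\|\Pi_{j-1}\tilde x_k\|$ has probability at most $1/(\kappa^2(d-N))$. A union bound over $j$ and $k$ shows that a guess with no earlier leak or guess has probability at most $\frac18$.

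Third, consider a step with $i(x_k)\le\pi_k<N$. There $\|\zeta_k\|\ge\delta$. By \eqref{eq:chain} and \eqref{eq:zeta}, the expectation of $\pi_{k+1}-\pi_k$ given $W$ and the past is at most
\[
p(\zeta_k)+\frac{\|\zeta_k\|^2}{\delta^2+\sigma^2}\le\frac{3\|\zeta_k\|^2}{\delta^2+\sigma^2}\le\frac{12\|\nabla f(x_k)\|^2}{\delta^2+\sigma^2}.
\]
The total increase over such steps has expectation at most $N/8$. It therefore reaches $N$ with probability at most $\frac18$.

Outside these three events, $i(x_k)\le\pi_k<N$ for all $k\le t$, and so $\|\nabla f(x_k)\|\ge\|\zeta_k\|/2\ge\delta/2$. This gives $t\eps^2\ge\frac58\cdot t\delta^2/4>t\eps^2$, a contradiction.
\end{proof}

The hard function consists of convex blocks joined by nonconvex gates. Gates of this type come from \cite{carmon20}, and quadratic chains were inserted between gates in \cite{li}. The second type of block below is responsible for the exponent $2/3$.

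\begin{lemma}\label{lem:hard}
Let $J,n\ge1$ be integers, $A\ge1$ and $N=J(n+1)$. There is a function $\hat F:\R^N\to\R$ with the following properties.
\begin{itemize}
\item[(i).] $\hat F$ is $12A$-smooth and $7$-weakly convex, and it is convex if $J=1$. Also $\hat F(0)-\inf\hat F\le8J$ and $\|\nabla\hat F(0)\|=4$.
\item[(ii).] If $z_N=0$, then $\|\nabla\hat F(z)\|\ge1/24$.
\item[(iii).] $\prog(\nabla\hat F(z))\le\prog(z)+1+c\|\nabla\hat F(z)\|^2$, where $c=0$ if $n^2\le A$ and $c=n^3/A^2$ otherwise.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:hard}]
A block has the ordered coordinates $(u,s_1,\dots,s_{n-1},w)$, in positions $0,\dots,n$. If $n^2\le A$, let
\[
C(u,s,w):=\frac{n^2}2\sum_{i=1}^n(s_{i-1}-s_i)^2,\qquad s_0:=\frac u{\sqrt n},\quad s_n:=\frac w{\sqrt n}.
\]
If $n^2>A$, let
\[
C(u,s,w):=\frac A2\sum_{i=1}^{n-1}\Big(\frac{u-i/n}{\sqrt n}-s_i\Big)_+^2+\frac12(u-1-w)_+^2 .
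\]
In both cases $C$ is convex, nonnegative and $4A$-smooth, and $C(0)=0$.

Let $\phi(a)$ equal $0$ for $a\le0$, $3a^2-2a^3$ on $[0,1]$, and $1$ for $a\ge1$. Let $\chi(u):=\phi((u+2)/6)$. For $z$ made of $J$ consecutive blocks $(u_j,s^j,w_j)$, define
\[
\hat F(z):=\frac12(u_1-4)^2+\sum_{j=1}^JC(u_j,s^j,w_j)+\sum_{j=2}^J\Big(\frac12(-u_j)_+^2-\phi(w_{j-1})\chi(u_j)\Big).
\]

(i). We have $0\le\phi\le1$ and $0\le\phi'\le\frac32$, and $\phi'$ is $6$-Lipschitz. Hence the products $\phi(w_{j-1})\chi(u_j)$ are $7$-smooth. They involve disjoint pairs of coordinates, and all other terms are convex. The smoothness constant is at most $7+1+4A\le12A$. Finally, $\hat F(0)=8$, $\hat F\ge1-J$ and $\nabla\hat F(0)=(-4,0,\dots,0)$.

(ii). Suppose that $\|\nabla\hat F(z)\|<\omega:=1/24$. In each block we then have $\|\nabla_sC\|\le\omega$. We also have $\partial_wC\ge-\omega$, because $\phi'\chi\ge0$. The function $C$ is constant along $(1,n^{-1/2},\dots,n^{-1/2},1)$, so
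\[
\partial_uC=-\partial_wC-n^{-1/2}\sum_i\partial_{s_i}C\le2\omega .
\]
We claim that $w\ge u-2$ in each block. For the second type this follows from $(u-1-w)_+=-\partial_wC\le\omega$. For the first type, put $a_i:=n^{3/2}(s_{i-1}-s_i)$. Then $a_n=-\partial_wC$ and $a_i=a_{i+1}-n^{-1/2}\partial_{s_i}C$. Thus every $a_i\le2\omega$, and $u-w=\frac1n\sum_ia_i\le2\omega$.

The derivative of $\hat F$ in $u_1$ gives $u_1\ge4-3\omega\ge3$. If $u_{j-1}\ge3$, then $w_{j-1}\ge1$, and the derivative in $u_j$ gives $\chi'(u_j)+(-u_j)_+\le3\omega=\frac18$. The left side is at least $\frac5{36}>\frac18$ when $u_j\le3$. Hence $u_j\ge3$ for all $j$, and $z_N=w_J\ge1$.

(iii). Recall that $\phi(0)=\phi'(0)=0$ and $\nabla C(0)=0$. This proves the claim with $c=0$ for blocks of the first type, which couple only consecutive coordinates. It also proves the claim when $z=0$ or the last nonzero coordinate is some $w_j$.

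In the remaining case, the last nonzero coordinate has position $i_0<n$ in a block of the second type. The gradient vanishes on all later blocks. In this block, the derivative at a position $i>i_0$ is nonzero exactly when $u>i/n$. If there is such a position, let $i_1$ be the largest. Each $i$ with $i_0<i<i_1$ has $u-i/n>1/n$, and so contributes at least $A^2/n^3$ to $\|\nabla\hat F(z)\|^2$. Therefore $i_1-i_0-1\le c\|\nabla\hat F(z)\|^2$.
\end{proof}

\begin{theorem}\label{thm:lower}
For $0<\eps\le G/1200$ we have $T^*(\eps)\gtrsim\cT(\eps)$. Together with Theorem~\ref{thm:vary}, this gives
\[
T^*(\eps)\asymp\frac{L\Delta}{\eps^2}\big(X^{2/3}+X\big),
\]
and \eqref{alg} is minimax optimal.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $3\eps\le\delta\le G/400$. Put $\bar\delta:=24\delta$ and $\nu:=1+\sigma^2/\delta^2$, and choose
\[
\lambda_0:=\max\Big\{\frac\rho{12},\frac{8\bar\delta^2}\Delta\Big\},\qquad A:=\frac L{12\lambda_0},\qquad J:=\Big\lfloor\frac{\lambda_0\Delta}{8\bar\delta^2}\Big\rfloor,\qquad n:=\Big\lfloor\max\big\{\sqrt A,\ (A^2/\nu)^{1/3}\big\}\Big\rfloor .
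\]
Since $\rho\le L$ and $G^2\le2L\Delta$, we have $A,J,n\ge1$. With $\hat F$ from Lemma~\ref{lem:hard}, let $F(z):=(\bar\delta^2/\lambda_0)\hat F(\lambda_0z/\bar\delta)$.

This function is $L$-smooth, has initial gap at most $\Delta$, and satisfies $\|\nabla F(0)\|=96\delta\le G$. It is convex if $J=1$. If $J\ge2$, then $\lambda_0=\rho/12$, and $F$ is $\rho$-weakly convex. Our choice of $n$ ensures $c\le1/\nu$ in Lemma~\ref{lem:hard}(iii), so \eqref{eq:chain} holds. Lemma~\ref{lem:price} now gives
\[
\eps^2T^*(\eps)\gtrsim Jn\delta^2\nu\gtrsim\frac{L\Delta}A\,n\nu\gtrsim L\Delta\big(Y(\delta)+Y(\delta)^{2/3}\big),
\]
where
\[
Y(\delta):=\frac\nu{\sqrt A}\asymp\Big(1+\frac{\sigma^2}{\delta^2}\Big)\sqrt{\frac\rho L+\frac{\delta^2}{L\Delta}} .
\]
Apply this with $\delta=3\eps$ and with $\delta=G/400$. The result follows from $X\lesssim Y(3\eps)+Y(G/400)$.
\end{proof}

\subsection{Limitations of the Classical Methods}
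Drori and Shamir \cite{drori} proved $\eps^{-4}$ lower bounds for SGD, including some on convex quadratics. Part (i) below is a version for \eqref{eq:avg} with unrestricted schedules. Part (ii) covers Polyak's method, Nesterov's method, and the members of the family between them.

\begin{theorem}\label{thm:classical}
Let $0<\eps\le\min\{G/20,\sigma/8\}$. Consider one of the following methods, with parameters chosen before the run, possibly at random:
\begin{itemize}
\item[(i).] SGD, $x_{k+1}=x_k-h_kg_k$, with arbitrary real step sizes $h_k$;
\item[(ii).] \eqref{alg} with constant parameters, $\beta\in[0,1)$ and $0\le\gamma\le\alpha:=(1-\beta)(\gamma+\eta)$.
\end{itemize}
If $\cA_t\le\eps^2$ on every one-dimensional convex quadratic problem satisfying Assumption~\ref{ass}, then $t\gtrsim L\Delta\sigma^2/\eps^4$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:classical}]
Take $x_1=0$, additive noise uniform on $\{\pm\sigma\}$, and $f(x)=20\eps x+\frac a2x^2$. We use the two curvatures $a=L$ and $a=a_0:=200\eps^2/\Delta\le L$. Both problems satisfy Assumption~\ref{ass}. Some realization of the parameters has $\cA_t\le2\eps^2$ on both, and we fix it. The term $k=1$ forces $t\ge200$, so $t_0:=\lfloor t/2\rfloor\ge t/3$.

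Write $x_k=-\sum_{j<k}c_{k,j}g_j$. We show below, using $a=L$, that
\begin{equation}\label{eq:travel}
\sum_{j<k}|c_{k,j}|\le\Gamma:=\frac{64\,t\eps^2}{L\sigma^2}\qquad(k\le t_0).
\end{equation}
To see that this suffices, let $p_k:=\E f'(x_k)/(20\eps)$, which satisfies $p_k=1-a\sum_{j<k}c_{k,j}p_j$. If $a_0\Gamma\le\frac13$, then for $a=a_0$ induction gives $|p_k-1|\le\frac12$ for all $k\le t_0$. This implies $\cA_t\ge100\eps^2/3$, which is impossible. Hence $a_0\Gamma>\frac13$, which is the claimed bound on $t$.

\emph{Case (i).} For $a=L$, put $v_k:=\E f'(x_k)^2/\sigma^2$ and $u_k:=Lh_k$. Then
\[
v_{k+1}=(1-u_k)^2v_k+u_k^2\ge\frac{v_k}{1+v_k}>0,
\]
so $\log(v_{k+1}/v_k)\ge-v_k$. We claim that
\[
|u_k|\le5v_k+v_{k+1}+\log(v_{k+1}/v_k).
\]
This is immediate if $|u_k|\le4v_k$ or $|u_k|\ge1$. Otherwise $v_{k+1}/v_k\ge1+2|u_k|\ge e^{|u_k|}$, and it holds again. Some $n\in(t/2,t]$ has $v_n\le4\eps^2/\sigma^2\le v_1$. Summing over $k<n$ gives $L\sum_{k<n}|h_k|\le12t\eps^2/\sigma^2$, which implies \eqref{eq:travel}.

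\emph{Case (ii).} For $a=L$, put $d_k:=p_{k+1}-p_k$ and $S:=\sum_{k\le t_0}d_k^2$. The recursion is linear and time invariant. A constant unit noise acts as an added linear term in $f$, and so changes $f'(x_k)$ by $p_k-1$. The impulse response is therefore $(d_i)_{i\ge1}$, and
\[
\E f'(x_k)^2=400\eps^2p_k^2+\sigma^2\sum_{i<k}d_i^2 .
\]
It follows that $S\le4\eps^2/\sigma^2\le\frac1{16}$ and $\sum_{k\le t}p_k^2\le t/200$.

Eliminating the buffer gives $d_k=\omega d_{k-1}-L\alpha p_k$ for $k\ge2$, where $\omega:=\beta(1-L\gamma)$ satisfies $0\le1-\omega\le1-\beta+L\alpha$. Multiplying by $d_k+d_{k-1}$,
\[
L\alpha(p_{k-1}p_k-p_kp_{k+1})=d_k^2-d_{k-1}^2+(1-\omega)d_{k-1}(d_k+d_{k-1}).
\]
Summation gives $L\alpha(p_1p_2-p_np_{n+1})\le d_n^2+2(1-\omega)S$ for $1\le n\le t_0$. We average over these $n$ and use $p_1p_2=1+d_1\ge\frac34$ to obtain
\[
\frac{L\alpha}2\le\frac{3S}t+2(1-\beta+L\alpha)S .
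\]
Hence $L\alpha\le8S(1/t+1-\beta)$. The hypothesis $\gamma\le\alpha$ implies $\eta\ge0$, so for $j<k\le t$,
\[
0\le c_{k,j}=\gamma+\eta(1-\beta^{k-j})\le\alpha\min\Big\{t,\frac1{1-\beta}\Big\}\le\frac{16S}L .
\]
This proves \eqref{eq:travel}.
\end{proof}

\begin{remark}
The schedule \eqref{eq:sched} ends with zero step sizes. Part (i) allows SGD to do the same, so this feature does not explain the separation. Moreover, Theorem~\ref{thm:const} and part (ii) separate G-SGDM from the classical momentum methods by a factor of order $(L/(\rho+G^2/\Delta))^{1/3}$, with constant parameters on both sides.
\end{remark}

\section{Conclusion}\label{sec:conc}
We determined the minimax complexity of the average squared gradient norm over the whole range from convex to general smooth objectives. One momentum buffer attains it, provided that the gradient and the buffer have separate step sizes. When the negative curvature is small relative to $L$, the improvement over SGD is polynomial and applies to the leading stochastic term.

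The optimal schedule uses the problem constants, and our numerical constants are far from sharp. The general lower bound uses high dimension and a positive noise level, which may be arbitrarily small. Its oracle is unbiased with bounded variance, but it need not be the gradient of a sample loss. Theorem~\ref{thm:classical} concerns one sample per step, and it does not cover Polyak's or Nesterov's method with time-varying parameters. Whether the optimal rate can be reached without knowing $\rho$ and $\sigma$ remains open.

\end{document}
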